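\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\DHN}{\operatorname{DHN}}
\newcommand{\Ds}{\operatorname{DHN}_{\operatorname{skip}}}
\newcommand{\Dl}{\operatorname{DHN}_{\operatorname{lin}}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H_d^\beta}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ba}{\mathbf a}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\al}{{\bm\alpha}}

\title{On the exact approximation rates of deep Heaviside networks}
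\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the worst-case uniform error of deep Heaviside networks of depth $L$ and width $p$ on $\beta$-H\"older functions of $d$ variables. Under mild conditions on the architecture, it is $(Lp^2\log(Lp))^{-\beta/d}$ if every layer has a skip connection to the input. Without skip connections, the term $p^{-\min(\beta,1)}$ has to be added. With $s\ge d$ linear neurons per layer we obtain the rate $(Lp^2\log(Lp)+L^2ps\log(2p/s))^{-\beta/d}$. This rate is optimal for $s\le p^{1-\delta}$, with any fixed $\delta>0$, and is within a factor $\log^{\beta/(2d)}(Lp)$ of optimal for all $s\le p$. We also show that even $p$ linear neurons per layer do not suffice to match deep ReLU networks. As an application, least squares fits attain the minimax regression rate without logarithmic factors.
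\end{abstract}

\section{Introduction}

A neuron with the Heaviside activation function $\sigma_0(x)=\I(x\ge0)$ passes on a single bit. A deep Heaviside network (DHN), or threshold network, therefore loses most of the information about a real input in its first layer. Kong, Chen, Langer and Schmidt-Hieber \cite{KCLS} quantified this loss and studied two remedies. In a skip-DHN, $s$ neurons of every layer are connected to the input. In a lin-DHN, every layer has $s$ additional neurons with the identity as activation function.

Write $\cE$ for the worst-case sup-norm error on the unit ball of $\beta$-H\"older functions on $[0,1]^d$. For depth $L$ and width $p$, the main results of \cite{KCLS} give
\begin{equation}\label{old}
\big(T\log(Lp)\big)^{-\beta/d}\lesssim\cE\lesssim\Big(\frac{T}{\log^3(Lp)}\Big)^{-\beta/d},
\qquad
T=\begin{cases}Lp^2&\text{for skip-DHNs,}\\ Lp^2\vee L^2ps&\text{for lin-DHNs,}\end{cases}
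\end{equation}
provided that $L\ge\log^2(Lp)$, $p\ge\log^{\beta+2}(Lp)$ and $d\le s\le p$. They also place the Vapnik--Chervonenkis (VC) dimension between the orders $T$ and $T\log(Lp)$. For plain DHNs, the upper and lower approximation bounds in \cite{KCLS} differ in general by a power of $p$. We are not aware of a later improvement of these bounds.

More is known for ReLU networks. Shen, Yang and Zhang \cite{SYZ} obtained the rate $(L^2p^2\log p)^{-\beta/d}$ for $\beta\le1$. Nagler \cite{Nagler} recently extended it to all $\beta>0$ and to bounded weights, for which it is optimal. These constructions transmit real numbers through all neurons and do not apply to DHNs. Threshold networks with $W$ parameters have VC dimension $O(W\log W)$ \cite{BH}. Maass \cite{Maass}, building on Nechiporuk \cite{Nech} and Lupanov \cite{Lup}, showed that certain architectures with growing input dimension attain this order. Memorization results for deep threshold networks that are optimal up to logarithmic factors can be found in \cite{Ver,RSPK}.

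We find the exact order of $\cE$ for plain DHNs (Section~\ref{sec:plain}), for skip-DHNs (Section~\ref{sec:skip}), and for lin-DHNs except in parts of the range $s=p^{1-o(1)}$, where a much smaller gap than in \eqref{old} remains (Section~\ref{sec:lin}). Section~\ref{sec:reg} contains an application to regression. The rates are expressed through
\[
V_0:=Lp^2\log(Lp),\qquad V_s:=V_0+L^2ps\log(2p/s)\quad(1\le s\le p),
\]
and are listed in Table~\ref{tab}. For lin-DHNs, neither side of \eqref{old} is sharp in general.

\begin{table}[t]
\centering
\caption{\textbf{Summary of main results.} The symbol $\asymp$ hides constants only. The conditions on $L$ and $p$ are given in the theorems.}\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l||c|c|c|}
\hline
Architecture & Error in \cite{KCLS} & Error in this paper & VC dimension\\ \hline\hline
plain & $p^{-1}\lesssim\cE\lesssim p^{-(\beta\wedge\frac{d+1}2)/d}$ & $\asymp V_0^{-\beta/d}+p^{-(\beta\wedge1)}$ & $\asymp V_0\wedge p^d$\\ \hline
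skip, $1\le s\le p$ & gap $\log^{4\beta/d}(Lp)$, for $s\ge d$ & $\asymp V_0^{-\beta/d}$ & $\asymp V_0$\\ \hline
lin, $1\le s<d$ & not determined & $\asymp V_s^{-\beta/d}+p^{-(\beta\wedge1)}$ & $\asymp V_s$\\ \hline
lin, $d\le s\le p^{1-\delta}$ & gap $\log^{4\beta/d}(Lp)$ & $\asymp V_s^{-\beta/d}$ & $\asymp V_s$\\ \hline
lin, $d\le s\le p$ & gap $\log^{4\beta/d}(Lp)$ & gap $\lesssim\log^{\beta/(2d)}(Lp)$ & $\gtrsim V_s$\\ \hline
\end{tabular}
\end{table}

All our upper bounds rest on one reduction: a H\"older function can be evaluated to the optimal accuracy by a bounded number of table look-ups. For the lower bounds with many linear neurons, we replace the usual layer-by-layer count of activation patterns by one that treats different inputs in different layers simultaneously. It uses the comparison queries of Kane, Lovett, Moran and Zhang \cite{KLMZ,KLM}.

\medskip
\textit{Notation}: Let $[n]=\{1,\dots,n\}$, $\log=\log_2$, and let $\vee$ and $\wedge$ denote maximum and minimum. The ball $\cH(M)$ consists of all $f:[0,1]^d\to\R$ with
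\[
\sum_{\|\al\|_1<\beta}\|\partial^\al f\|_\infty+\sum_{\|\al\|_1=\lceil\beta\rceil-1}\ \sup_{\bx\ne\by}\frac{|\partial^\al f(\bx)-\partial^\al f(\by)|}{\|\bx-\by\|_\infty^{\beta-\lceil\beta\rceil+1}}\le M .
\]
Such functions satisfy $|f(\bx)-f(\by)|\le M\|\bx-\by\|_\infty^{\beta\wedge1}$. For a function class $\cF$, put
\[
\cE(\cF):=\sup_{f_0\in\cH(1)}\ \inf_{f\in\cF}\|f-f_0\|_\infty .
\]
Shattering and $\VC(\cF)$ refer to the class $\{\sigma_0\circ f:f\in\cF\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $\beta$ and, where it occurs, $\delta$. We call $(L,p)$ \emph{admissible} if
\[
L\ge c\qquad\text{and}\qquad p\ge c\log L,
\]
where $c$ always denotes a sufficiently large constant depending on $d$ and $\beta$.

\section{Deep Heaviside networks (DHNs)}\label{sec:plain}

\subsection{Mathematical definition}

We use the rectangular architectures of \cite{KCLS}, with unrestricted real parameters. The class $\DHN(L,p)$ consists of all functions $f(\bx)=\ba^\top\bh^{(L)}+a_0$, where $\bh^{(0)}=\bx$ and
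\begin{equation}\label{plain}
\bh^{(\ell)}=\sigma_0\big(D_\ell\bh^{(\ell-1)}+\mathbf e_\ell\big)\in\{0,1\}^p,\qquad\ell\in[L].
\end{equation}
Here $\sigma_0$ acts on each component.

\subsection{The exact rate and the role of depth}

\begin{theorem}\label{thm:plain}
For any $d\ge1$, any $\beta>0$ and any admissible $(L,p)$,
\[
\cE\big(\DHN(L,p)\big)\asymp\big(Lp^2\log(Lp)\big)^{-\beta/d}+p^{-(\beta\wedge1)},
\qquad
\VC\big(\DHN(L,p)\big)\asymp Lp^2\log(Lp)\wedge p^d .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:plain}. The first term of the error reflects how many bits the network can store, and the second how finely its first layer can resolve the input.

It is asked in \cite[Section 2.2]{KCLS} whether plain DHNs profit from large depth. For H\"older balls and a given width, Theorem~\ref{thm:plain} shows that they do if and only if $d>2(\beta\vee1)$. In that case the error decreases polynomially in $L$ until $L\asymp p^{d/(\beta\vee1)-2}/\log p$. Otherwise, constant depth already gives the best possible rate $p^{-(\beta\wedge1)}$.

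We sketch the construction. A DHN can look up an entry in any table of $N\asymp Lp^2$ words with $w\asymp\log(Lp)$ bits each. We divide the domain into about $N$ cubes and store a Taylor polynomial for each, which gives the error $N^{-\beta/d}$. One further word per cube points to an approximation of the rescaled Taylor remainder in a dictionary shared by all cubes. This reduces the error by the factor $w^{-\beta/d}$. The dictionary and all multiplications are again tables. Yarotsky \cite{Yar} used a dictionary of this kind for univariate Lipschitz functions and ReLU networks.

\section{Skip connections augmented DHNs}\label{sec:skip}

\subsection{Mathematical definition}

The class $\Ds(L,p,s)$ is obtained by replacing \eqref{plain}, for $\ell\ge2$, with
\[
\bh^{(\ell)}=\sigma_0\big(D_\ell\bh^{(\ell-1)}+C_\ell\bx+\mathbf e_\ell\big),
\]
where $C_\ell\in\R^{p\times d}$ has at most $s$ non-zero rows.

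\subsection{Approximation of smooth functions and VC dimension}

\begin{theorem}\label{thm:skip}
For any $d\ge1$ and $\beta>0$ there is $\gamma>0$ such that, for admissible $(L,p)$ and $1\le s\le p$,
\[
V_0^{-\beta/d}+\big(p(s+1)^{L}\big)^{-(\beta\wedge1)}\lesssim\cE\big(\Ds(L,p,s)\big)\lesssim V_0^{-\beta/d}+\big(p(s+1)^{\gamma L}\big)^{-(\beta\wedge1)} .
\]
If in addition $L\log(s+1)\ge c\log p$, then
\[
\cE\big(\Ds(L,p,s)\big)\asymp\big(Lp^2\log(Lp)\big)^{-\beta/d},
\qquad
\VC\big(\Ds(L,p,s)\big)\asymp Lp^2\log(Lp).
\]
\end{theorem}

The proof is given in Appendix~\ref{app:skip}. The theorem closes the gap in \eqref{old} under weaker conditions than those of \cite[Theorem 8]{KCLS}. One skip connection per layer is enough in every dimension, and the depth may be constant if $s\ge p^\delta$.

The remaining conditions cannot be dropped. A network takes at most $2^p$ values, so $\cE\gtrsim2^{-p}$, and the rate $V_0^{-\beta/d}$ requires $p\gtrsim\log L$. If $2(\beta\vee1)>d$, the lower bound in the theorem shows that it also requires $L\log(s+1)\gtrsim\log p$.

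\section{Linear neurons augmented DHNs}\label{sec:lin}

\subsection{Mathematical definition}

Let $\bh^{(0)}=\bx$, $\by^{(0)}=\mathbf 0$ and
\begin{equation}\label{lin}
\begin{aligned}
\bh^{(\ell)}&=\sigma_0\big(C_\ell\by^{(\ell-1)}+D_\ell\bh^{(\ell-1)}+\mathbf e_\ell\big)\in\{0,1\}^p,&&\ell\in[L],\\
\by^{(\ell)}&=A_\ell\by^{(\ell-1)}+B_\ell\bh^{(\ell-1)}+\mathbf c_\ell\in\R^s,&&\ell\in[L-1].
\end{aligned}
\end{equation}
The class $\Dl(L,p,s)$ consists of all functions $f(\bx)=\ba^\top\bh^{(L)}+a_0$. The arguments of $\sigma_0$ are called pre-activations.

\subsection{Bounds on the number of activation patterns}

The \emph{activation pattern} of a network on a finite set $X$ lists the outputs of all $Lp$ Heaviside neurons at all points of $X$. Let $\Pi_L(X)$ be the number of patterns that arise as the parameters in \eqref{lin} vary.

\begin{theorem}\label{thm:count}
Let $L\ge1$, $p\ge d\vee2$, $1\le s\le p$, and let $X\subset\R^d$ have $m$ points.
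\begin{enumerate}
\item[(i)] We have $\log\Pi_L(X)\lesssim L^2ps\log p+Lp^2\log(mLp)$.
\item[(ii)] Suppose that $X\subset Q^{-1}\Z^d\cap[0,1]^d$ for a positive integer $Q$, and put $\Lambda=\log(2mQLp)$. Then, for every integer $1\le K\le\Lambda$,
\[
\log\Pi_L(X)\lesssim L^2ps\Big(\log\frac{p\Lambda}{s}+\frac\Lambda K\Big)+KLp^2\Lambda .
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:count}. In the layerwise argument of \cite{BHLM,KCLS}, each of the roughly $Lps$ parameters of the linear neurons contributes about $\log(Lp)$ bits in every later layer. Part (i) lowers this to $\log p$. On grids, and for $K\asymp\Lambda$, part (ii) lowers it to $\log(p/s)+\log\Lambda$, at the price of a larger second term.

\subsection{Approximation of smooth functions}

Let $\kappa=\kappa(L,p,s)$ be the smallest of those of the following numbers that apply:
\begin{align*}
&\text{(a)}\ \ \frac{\log(2p)}{\log(2p/s)}, &&\text{(b)}\ \ 1,\quad\text{if }Ls\le p,\\
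&\text{(c)}\ \ \sqrt{\log(Lp)}, &&\text{(d)}\ \ 1+\frac{\log\log(Lp)}{\log(2p/s)},\quad\text{if }Ls\ge p\log^2(Lp).
\end{align*}

\begin{theorem}\label{thm:lin}
For any $d\ge1$, any $\beta>0$, any admissible $(L,p)$ and any $1\le s\le p$,
\[
(\kappa V_s)^{-\beta/d}+\I(s<d)\,p^{-(\beta\wedge1)}\lesssim\cE\big(\Dl(L,p,s)\big)\lesssim V_s^{-\beta/d}+\I(s<d)\,p^{-(\beta\wedge1)}
\]
and
\[
V_s\lesssim\VC\big(\Dl(L,p,s)\big)\lesssim V_0+L^2ps\log p .
\]
In particular, for fixed $\delta>0$, both pairs of bounds match if $s\le p^{1-\delta}$ or $s\le p/L$. The approximation bounds also match if $p\log^2(Lp)/L\le s\le p/\log^\delta(Lp)$.
\end{theorem}

The proof is given in Appendix~\ref{app:linrate}. The factor $\log(2p/s)$ in $V_s$ is the number of bits that $p/s$ Heaviside neurons can read from one linear neuron in one layer. The theorem also shows that $d$ linear neurons are needed to overcome the resolution limit of plain DHNs, whereas one skip connection per layer suffices.

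It is observed in \cite{KCLS} that lin-DHNs with $s\asymp p$ have the same rate as ReLU networks up to logarithmic factors. The exact rates differ. For admissible $(L,p)$ with $L\ge\log^2(Lp)$, case (d) gives
\[
\big(L^2p^2\log\log(Lp)\big)^{-\beta/d}\lesssim\cE\big(\Dl(L,p,p)\big)\lesssim\big(L^2p^2\big)^{-\beta/d}.
\]
ReLU networks of the same size attain $(L^2p^2\log p)^{-\beta/d}$ \cite{SYZ,Nagler}. This is of strictly smaller order when $\log\log(Lp)=o(\log p)$, for example when $L$ is polynomial in $p$.

\section{Application to nonparametric regression}\label{sec:reg}

Suppose that $Y_i=f_0(\mathbf X_i)+\epsilon_i$ for $i\in[n]$. The $\mathbf X_i$ are i.i.d.\ with an arbitrary law $P$ on $[0,1]^d$, and the $\epsilon_i$ are i.i.d.\ standard normal and independent of the $\mathbf X_i$. Let $\widehat f_n$ be a least squares estimator over a class $\cF$, and let $\widetilde f_n$ be its truncation to $[-1,1]$.

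\begin{corollary}\label{cor:reg}
Let $(L,p)$ be admissible, put $v_n=n^{d/(2\beta+d)}$, and let $\cF$ be one of the following:
\begin{enumerate}
\item[(i)] $\DHN(L,p)$ with $V_0\asymp v_n\lesssim p^{d/(\beta\vee1)}$;
\item[(ii)] $\Ds(L,p,s)$ with $1\le s\le p$, $L\log(s+1)\ge c\log p$ and $V_0\asymp v_n$;
\item[(iii)] $\Dl(L,p,s)$ with $d\le s\le p^{1-\delta}$ and $V_s\asymp v_n$.
\end{enumerate}
Then
\[
\sup_{f_0\in\cH(1)}\mathbb E\|\widetilde f_n-f_0\|_{L_2(P)}^2\lesssim n^{-2\beta/(2\beta+d)}.
\]
\end{corollary}

The proof is given in Appendix~\ref{app:reg}. For uniform design this is the minimax rate \cite{Stone}, which \cite{KCLS} reached up to logarithmic factors. For ReLU networks with bounded weights, the corresponding statement is proved in \cite{Nagler}.

\section{Discussion}

The three architectures use their parameters differently. A weight between two Heaviside neurons stores about $\log(Lp)$ retrievable bits, and in our construction a weight feeding a linear neuron stores about $L\log(2p/s)$. Skip connections do not change the order of the storage. They only supply the digits of the input that are needed to use it.

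We have not determined the exact rate for all lin-DHNs. The factor $\kappa$ can be unbounded when $s=p^{1-o(1)}$, either because $s$ is very close to $p$ or because $p<Ls<p\log^2(Lp)$. We conjecture that the upper bound in Theorem~\ref{thm:lin} is sharp in these cases too. It would also be interesting to extend Theorem~\ref{thm:count}(ii) to arbitrary inputs, since this would improve the bound on the VC dimension.

\appendix

\section{Proofs of Section \ref{sec:plain}}\label{app:plain}

\subsection{A construction for all three architectures}\label{app:common}

Let $\lambda,q\ge2$ be powers of two, put $w=\log(\lambda q)$ and $B=3\lceil\beta\rceil w$, and assume that
\begin{equation}\label{wq}
2d\lceil\beta\rceil\le w\le q .
\end{equation}
A \emph{module} is a stack of $O(\lambda)$ layers with $O(q)$ Heaviside neurons each. It may also use the skip connections or linear neurons of the architecture under consideration. Integers are stored by their binary digits. We use four elementary facts.
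\begin{enumerate}
\item[(F1)] A $\{0,1\}$-valued affine function $g$ of a layer equals the neuron $\sigma_0(g-1/2)$ of the next layer. In particular, bits can be forwarded. Hence $O(1)$ modules with $O(w)$ input and output bits, run one after another with all these bits retained, again form a module.
\item[(F2)] If $t$ is stored in a layer and $t'$ is fixed, then $t$ and the Hamming distance $\Delta(t,t')$ are affine functions of that layer. For $g$ as in (F1), the product $g\,\I(t=t')=\sigma_0(g-\Delta(t,t')-1)$ takes one neuron.
\item[(F3)] Consider $\{0,1\}$-valued affine functions of various layers, of which at most one is non-zero for each input. Their sum can be accumulated with one neuron per layer, by applying (F1) to the partial sums.
\item[(F4)] Let $[x]_a$ be the truncation of $x\in[0,1]$ to $a$ binary digits, with $1=0.11\ldots$, and let $D$ be the integer formed by the next $b$ digits. Then
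\[
\sigma_0\big(x-[x]_a-t2^{-a-b}\big)=\I(D\ge t),\qquad t\in[2^b-1].
\]
Every function of $D$ is an affine function of these $2^b-1$ neurons. If they have access to $x$ and to its first $a$ digits, two layers therefore produce the next $b$ digits.
\end{enumerate}
Fact (F4) is the digit extraction of \cite{KCLS}.

Let $N$ be a power of two with $2^w\le N\le2^{2w}$. We say that \emph{tables of size $N$ can be read} if every map $\{0,1\}^{\log N}\to\{0,1\}^w$ is computed by a module. Such a module is called a look-up. Shorter addresses and values are padded with zeros.

\begin{lemma}\label{lem:reduction}
Suppose that tables of size $N$ can be read, and that a module computes the first $B'\le B$ digits of each coordinate of the input. Then, for every $f_0\in\cH(1)$, there is a network $f$ of depth $O(\lambda)$ and width $O(q)$ with
\[
\|f-f_0\|_\infty\lesssim(Nw)^{-\beta/d}+2^{-B'(\beta\wedge1)} .
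\]
If $B'=B$, the second term can be omitted.
\end{lemma}

\begin{proof}
Since $Nw\le2^{3w}$,
\begin{equation}\label{Bsmall}
2^{-B}\le2^{-B(\beta\wedge1)}\le2^{-3w\beta}\le(Nw)^{-\beta/d},
\end{equation}
which gives the last assertion. Let $\bz$ be the input truncated to $B'$ digits. Then $|f_0(\bx)-f_0(\bz)|\le2^{-B'(\beta\wedge1)}$, so it suffices to approximate $f_0(\bz)$.

Put $k=\lfloor(\log N)/d\rfloor$ and $\eta=2^{-k}\le2N^{-1/d}$. Write $\bz=\ba+\eta\by$ with $\ba\in\eta\Z^d$ and $\by\in[0,1)^d$. The digits of $\ba$ and $\by$ are digits of $\bz$, and $\ba$ has $dk\le\log N$ of them. Define $r_\ba$ on $[0,1]^d$ by
\begin{equation}\label{taylor}
f_0(\ba+\eta\by)=\sum_{\|\al\|_1<\beta}c_{\ba,\al}\,\by^\al+\eta^\beta r_\ba(\by),
\qquad c_{\ba,\al}=\frac{\eta^{\|\al\|_1}\partial^\al f_0(\ba)}{\al!}\in[-1,1].
\end{equation}
All derivatives of $r_\ba$ of order less than $\beta$ vanish at the origin. Those of order $\lceil\beta\rceil-1$ have H\"older constant at most one for the exponent $\beta-\lceil\beta\rceil+1$. Hence $r_\ba\in\cH(M)$ for some $M=M(d,\beta)$.

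\medskip\noindent\textbf{Step 1}: The polynomial.

Choose $\zeta_{\ba,\al}\in[0,1)$ with $B$ digits such that $|2\zeta_{\ba,\al}-1-c_{\ba,\al}|\le2^{1-B}$. All these digits are returned by $O(1)$ look-ups at the address $\ba$. Cut the digits of each $\zeta_{\ba,\al}$ and of each coordinate of $\by$ into $O(1)$ groups of length at most $w/\lceil\beta\rceil$, and regard each group as an integer. Multiplying out shows that
\[
\sum_{\|\al\|_1<\beta}(2\zeta_{\ba,\al}-1)\by^\al
\]
is a fixed affine function of $O(1)$ products, each of at most $\lceil\beta\rceil$ groups. Such a product depends on at most $w$ bits and is an integer below $2^w$, so one look-up computes it. The rounding error in this step is $O(2^{-B})$.

\medskip\noindent\textbf{Step 2}: The remainder.

By Lemma~\ref{lem:cited}(iii), there are at most $2^{\lfloor w/2\rfloor}$ functions $\psi_\iota\in\cH(M)$ such that every $r_\ba$ is within sup-distance $O(w^{-\beta/d})$ of some $\psi_{\iota(\ba)}$. A look-up at the address $\ba$ returns $\iota(\ba)$. Let $\widetilde\by$ be $\by$ truncated to $\lfloor w/(2d)\rfloor$ digits per coordinate. The pair $(\iota(\ba),\widetilde\by)$ has at most $w$ bits. A second look-up at this address returns the first $w$ digits of $(\psi_{\iota(\ba)}(\widetilde\by)+M)/(2M)$. A fixed affine function of these digits differs from $r_\ba(\by)$ by
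\[
O\big(w^{-\beta/d}+2^{-(\beta\wedge1)w/(2d)}+2^{-w}\big)=O\big(w^{-\beta/d}\big).
\]

We have used $O(1)$ look-ups, and the output layer combines their results according to \eqref{taylor}. The total error at $\bz$ is $O(2^{-B}+\eta^\beta w^{-\beta/d})$, which is $O((Nw)^{-\beta/d})$ by \eqref{Bsmall}.
\end{proof}

In all applications below, the network has depth at most $C_1\lambda$ and width at most $C_1q$, for one constant $C_1=C_1(d,\beta)\ge1$. Given an admissible pair $(L,p)$, we take $\lambda$ and $q$ to be the largest powers of two not exceeding $L/C_1$ and $p/C_1$. Then $w\le\log L+\log q\le2C_1q/c+\log q$, so \eqref{wq} holds if $c$ is large. Moreover,
\begin{equation}\label{scale}
\lambda\asymp L,\qquad q\asymp p,\qquad w\asymp\log(Lp).
\end{equation}
Adding idle neurons and forwarding the last hidden layer gives depth exactly $L$ and width exactly $p$.

\subsection{Reading tables with Heaviside neurons}

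The idea of storing permutations in the weights of threshold neurons goes back to \cite{Nech,Lup,Maass}. We need a version for layers of prescribed width.

\begin{lemma}\label{lem:table}
Tables of size $\lambda q^2$ can be read without skip connections or linear neurons.
\end{lemma}

\begin{proof}
Put $U=\lambda q=2^w$ and split the address into integers $0\le j<q$ and $0\le t<U$. The table is then a family of maps $g_j$ from $\{0,\dots,U-1\}$ to itself, and we have to compute $g_j(t)$.

Suppose first that every preimage $g_j^{-1}(v)$ is a possibly empty interval $\{t:a_{j,v}\le t<a'_{j,v}\}$, where $a_{j,v}\le a'_{j,v}$. Compute the $q$ bits $e_k=\I(j=k)$ by (F2) and forward them together with $t$. For each $0\le v<U$,
\[
\I\big(g_j(t)=v\big)=\sigma_0\Big(t-\sum_ka_{k,v}e_k\Big)-\sigma_0\Big(t-\sum_ka'_{k,v}e_k\Big).
\]
Distribute these $U$ pairs of neurons over $\lambda$ layers, with $q$ pairs in each. The $i$-th digit of $g_j(t)$ is the sum of the above indicators over those $v$ whose $i$-th digit is one. By (F3), all digits are accumulated with $w\le q$ further neurons per layer.

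In general, sorting the arguments of $g_j$ by their values gives $g_j=\phi_j\circ\pi_j$, where $\pi_j$ is a permutation and $\phi_j$ is non-decreasing. Under both maps the preimages of points are intervals. Two modules of the first kind therefore compute $g_j(t)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:plain}}

By (F4) with $a=0$, a first layer of $d(q-1)$ neurons yields $B'=\log q$ digits of every coordinate. Lemmas~\ref{lem:reduction} and~\ref{lem:table} give the upper bound on $\cE$, because $Nw=\lambda q^2w\asymp V_0$ by \eqref{scale}.

By Lemma~\ref{lem:cited}(iv) with $s=0$, the VC dimension is at most $30V_0$, and a network has at most $p+1$ pieces on any segment. The lower bound on $\cE$ now follows from Lemmas~\ref{lem:bump} and~\ref{lem:pieces}.

The $p$ hyperplanes of the first layer produce $O(p^d)$ different outputs, so the VC dimension is also $O(p^d)$. Finally, Lemma~\ref{lem:bump} and the upper bound on $\cE$ for $\beta=1$ show that it is $\gtrsim V_0\wedge p^d$. \qed

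\section{Proofs of Section \ref{sec:skip}}\label{app:skip}

\begin{proof}[Proof of Theorem \ref{thm:skip}]
The first layer again yields $\log q$ digits of every coordinate. Put $b=\lfloor\log(1+s\wedge q)\rfloor\ge1$. By (F4), two layers with at most $s$ skip connected neurons produce $b$ further digits of one coordinate. We do this $\lambda$ times for each coordinate in turn, stopping when $B$ digits are known. This is a module with $B'=B\wedge(\log q+\lambda b)$. By \eqref{scale}, $\lambda b\ge\gamma L\log(s+1)$ for some $\gamma>0$ that depends only on $C_1$. Lemmas~\ref{lem:reduction} and~\ref{lem:table} give the upper bound. The lower bound follows from Lemmas~\ref{lem:cited}(iv), \ref{lem:bump} and~\ref{lem:pieces}.

If $L\log(s+1)\ge c\log p$ and $c$ is large, then
\[
(s+1)^{\gamma L}\ge2^{\gamma L/2}p^{\gamma c/2}\gtrsim(Lp)^{3\lceil\beta\rceil}\ge V_0^{\lceil\beta\rceil}.
\]
Hence $\cE\asymp V_0^{-\beta/d}$. The VC dimension is then $\gtrsim V_0$ by Lemma~\ref{lem:bump}, and it is at most $30V_0$ by Lemma~\ref{lem:cited}(iv).
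\end{proof}

\section{Proofs of Section \ref{sec:lin}}

\subsection{Proof of Theorem \ref{thm:count}}\label{app:count}

Write $X=\{\bx_1,\dots,\bx_m\}$. The recursion \eqref{lin} has at most $W:=5Lp^2$ parameters. Adding dummy coordinates, we collect them in $\theta\in\R^W$. Increasing all entries of the $\mathbf e_\ell$ by a sufficiently small positive number preserves the pattern on $X$. We may therefore restrict attention to those $\theta$ for which no pre-activation vanishes on $X$.

If the Heaviside outputs of the earlier layers at a given input are replaced by fixed bits, then a pre-activation at this input becomes a polynomial in $\theta$ of degree at most $L$. When only a few layers are involved, fewer variables suffice.

\begin{lemma}\label{lem:round}
Let $K\le L$ and $\omega=3Lps+3Kp^2$. Consider $a$ pre-activations, each evaluated at some point of $X$, that belong to at most $K$ layers. Let $\theta$ range over a set on which, for each of these pre-activations, the Heaviside outputs of all earlier layers at the corresponding point are constant. Then the number of sign vectors is at most $\big(8e(K+1)(1+a/\omega)\big)^\omega$.
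\end{lemma}

\begin{proof}
Let $\ell_1<\dots<\ell_r$ be the layers, and put $\ell_0=1$. Iterating the second line of \eqref{lin} gives
\[
\by^{(\ell_k-1)}=M_k\by^{(\ell_{k-1}-1)}+G_k\big(1,\bh^{(\ell_{k-1}-1)},\dots,\bh^{(\ell_k-2)}\big),\qquad k\in[r],
\]
with matrices $M_k,G_k$ that depend on $\theta$ but not on the input. Together they have at most $Ks^2+Ks+Lps\le3Lps$ entries. The $C_{\ell_k},D_{\ell_k},\mathbf e_{\ell_k}$ have at most $3Kp^2$ entries in total. Regard all these entries as free variables. With the Heaviside outputs fixed, $\by^{(\ell_k-1)}$ has degree at most $k$, so the pre-activations have degree at most $K+1$. Now apply Lemma~\ref{lem:cited}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(i)]
\textbf{Step 1}: Sets of at most $W$ points.

Let $\Pi^*$ be the largest number of patterns on such a set. Apply Lemma~\ref{lem:round} with $K=1$ to one layer after another. Each time $a\le Wp$, and hence $a/\omega\le2p^2$. Therefore
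\[
\log\Pi^*\lesssim L(Lps+p^2)\log p .
\]

\noindent\textbf{Step 2}: Reduction to $W$ points.

We adapt the perturbation argument of Warren \cite{Warren}. Let $z$ be a pattern on $X$ and let $\tau=(i,\ell,j)\in[m]\times[L]\times[p]$. Let $P_{\tau,z}(\theta)$ be the pre-activation of neuron $j$ of layer $\ell$ at $\bx_i$, computed with the Heaviside outputs prescribed by $z$, and multiplied by $-1$ if $z_\tau=0$. This polynomial depends only on the restriction of $z$ to $\bx_i$. By induction on $\ell$, any $\theta$ with $P_{\tau,z}(\theta)>0$ for all $\tau$ has pattern $z$. Each pattern that occurs has such a $\theta$.

Choose numbers $\eta_\tau>0$ so small that, for every pattern $z$ that occurs,
\[
S_z=\{\theta:P_{\tau,z}(\theta)\ge\eta_\tau\text{ for all }\tau\}\ne\emptyset .
\]
The image of a polynomial map $\R^W\to\R^{W+1}$ is a null set. We can therefore also arrange that, for each $z$, no $W+1$ of the equations $P_{\tau,z}=\eta_\tau$ have a common solution.

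Pick $\theta\in S_z$ for which $I=\{\tau:P_{\tau,z}(\theta)=\eta_\tau\}$ is maximal under inclusion. Then $|I|\le W$. Let $Y$ be the solution set of the equations indexed by $I$. The set $Y\cap S_z$ is non-empty and closed in $Y$. It is also open in $Y$, since by maximality all other inequalities are strict on it. Thus $S_z$ contains a connected component of $Y$.

It follows that $z$ is determined by three data: the set $I$, the restriction of $z$ to the at most $W$ points that appear in $I$, and a component of $Y$. By Lemma~\ref{lem:cited}(ii),
\[
\Pi_L(X)\le(mLp+1)^W\,\Pi^*\,(2L)^W .
\]
Together with Step 1, this proves (i).
\end{proof}

For part (ii) we use a variant of the bound on the inference dimension in \cite[Theorem 1.6]{KLM}. The proof is essentially theirs. Let $\bv_1,\dots,\bv_m\in\Z^n$ satisfy $\|\bv_i\|_\infty\le Q$, and let $\prec$ be a total order on $[m]$. For $S=\{i_1\prec\dots\prec i_r\}$, put
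\[
\mathcal C(S)=\Big\{\bv_{i_1}+\sum_{t<r}\mu_t(\bv_{i_{t+1}}-\bv_{i_t}):\mu_t\ge0\Big\},\qquad\mathcal C(\emptyset)=\emptyset .
\]

\begin{lemma}\label{lem:infer}
Every $S\subseteq[m]$ contains at most $1+n\log(4mQ+1)$ indices $i$ with $\bv_i\notin\mathcal C(S\setminus\{i\})$.
\end{lemma}

\begin{proof}
Put $\bm\delta_t=\bv_{i_{t+1}}-\bv_{i_t}$. Call $t$ exceptional if $\bm\delta_t$ is not a combination of $\bm\delta_1,\dots,\bm\delta_{t-1}$ with coefficients in $\{-1,0,1\}$. Different sets of exceptional indices have different sums of the $\bm\delta_t$, since otherwise the largest index in their symmetric difference would not be exceptional. These sums are integer points of $[-2mQ,2mQ]^n$. So at most $n\log(4mQ+1)$ indices are exceptional. For any other $t$ we have $\bm\delta_t=\sum_{k<t}\varepsilon_k\bm\delta_k$ with $\varepsilon_k\ge-1$, and therefore
\[
\bv_{i_{t+1}}=\bv_{i_1}+\sum_{k<t}(1+\varepsilon_k)\bm\delta_k\in\mathcal C(S\setminus\{i_{t+1}\}).\qedhere
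\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}(ii)]
If $K>L$, the claim follows from (i), because $L^2ps\log p\le KLp^2\Lambda$. Let $K\le L$. We describe a procedure that finds the pattern of an unknown $\theta$ by asking for signs of polynomials, and then count its possible runs.

\medskip\noindent\textbf{Step 1}: Deducing outputs from a sorted sample.

Let $\bh_i^{(\ell)}$ be the value of $\bh^{(\ell)}$ at $\bx_i$, and put
\[
\bu_{i,\ell}=\big(1,Q\bx_i,\bh_i^{(1)},\dots,\bh_i^{(\ell-1)}\big).
\]
This is an integer vector of dimension at most $2Lp$ whose entries are bounded by $Q$. By \eqref{lin}, the pre-activation of a given neuron of layer $\ell$ at $\bx_i$ equals $\bw^\top\bu_{i,\ell}$, where $\bw$ depends on $\theta$ and on the neuron, but not on $i$.

For this neuron, let $\bv_i=\pm\bu_{i,\ell}$, with the sign chosen so that $\bw^\top\bv_i>0$. Order $[m]$ by increasing $\bw^\top\bv_i$, breaking ties by the index, and define $\mathcal C(S)$ accordingly. Then $\bw^\top\bv>0$ for every $\bv\in\mathcal C(S)$. Consequently, the neuron outputs $1$ at $\bx_i$ if $\bu_{i,\ell}\in\mathcal C(S)$, and it outputs $0$ if $-\bu_{i,\ell}\in\mathcal C(S)$.

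\medskip\noindent\textbf{Step 2}: The procedure.

Fix a permutation of $[m]$ and put $\rho=\lceil m^{1/K}\rceil$. Let $S_0=\emptyset$ and, for $k\in[K]$, let $S_k$ consist of the first $\rho^k\wedge m$ indices in the permutation. Thus $S_K=[m]$. Divide the layers into $K$ consecutive blocks of at most $\lceil L/K\rceil$ layers. For $b,k\in[K]$, task $(b,k)$ is to find the Heaviside outputs in block $b$ at the points indexed by $S_k\setminus S_{k-1}$.

The procedure runs through phases $\tau=2,\dots,2K$. Phase $\tau$ performs all tasks with $b+k=\tau$ simultaneously, in the following rounds.
\begin{itemize}
\item \emph{One sorting round.} For each current task $(b,k)$, the outputs on $S_{k-1}$ in blocks $1,\dots,b$ are known from earlier phases. So, for each neuron of block $b$, the vectors $\bv_i$ with $i\in S_{k-1}$ are known. We ask for the signs of $\bw^\top(\bv_i-\bv_{i'})$ for all $i,i'\in S_{k-1}$. The answers determine the set $\mathcal C(S_{k-1})$ of that neuron.
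\item \emph{$\lceil L/K\rceil$ labelling rounds.} In the $t$-th of these, each current task $(b,k)$ treats the $t$-th layer $\ell$ of block $b$, if there is one. The vectors $\bu_{i,\ell}$ with $i\in S_k\setminus S_{k-1}$ are known by then. For each such $i$ and each neuron of layer $\ell$, we deduce the output by Step 1 if one of $\pm\bu_{i,\ell}$ lies in $\mathcal C(S_{k-1})$. Otherwise we ask for the sign of the pre-activation.
\end{itemize}
At the end the whole pattern is known. There are $2K-1$ sorting rounds and $H=(2K-1)\lceil L/K\rceil$ labelling rounds. Note that $L\le H\le4L$.

\medskip\noindent\textbf{Step 3}: Choice of the permutation.

Fix $\theta$ and draw the permutation uniformly at random. The vectors $\bv_i$ of a neuron and their order do not depend on the permutation. Put $\nu=1+2Lp\log(4mQ+1)\lesssim Lp\Lambda$.

Let $i$ be the index at a given position belonging to $S_k\setminus S_{k-1}$. For a given neuron, a labelling question about $i$ is asked only if $\bv_i\notin\mathcal C(S_{k-1})$. Given the set $S_{k-1}\cup\{i\}$, the index $i$ is uniformly distributed on it. By Lemma~\ref{lem:infer}, the question has probability at most $\nu/(|S_{k-1}|+1)$. Since $|S_k|\le\rho(|S_{k-1}|+1)$, the expected total number of labelling questions is at most $KLp\rho\nu$. By Markov's inequality, with probability at least $1/2$ there are at most
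\[
A:=2KLp\rho\nu
\]
of them. Choose one $\theta$ for each pattern. By averaging, there is a permutation for which at least half of the chosen parameters lead to at most $A$ labelling questions. We fix this permutation.

\medskip\noindent\textbf{Step 4}: Counting the runs.

The runs form a tree with one level per round. A sorting round asks for the signs of at most $m^2Lp$ polynomials of degree at most $L$ in $\theta$. By Lemma~\ref{lem:cited}(i), it has $2^{O(Lp^2\Lambda)}$ possible outcomes. A labelling round involves at most $K$ layers, so its number of outcomes is bounded by Lemma~\ref{lem:round}.

Consider a run whose labelling rounds contain $a_1,\dots,a_H$ questions, with $\sum_ta_t\le A$. By concavity of the logarithm, the product of the numbers of children along this run is at most $2^\Gamma$, where
\[
\Gamma=O(KLp^2\Lambda)+H\omega\log\Big(8e(K+1)\Big(1+\frac A{H\omega}\Big)\Big).
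\]
A walk from the root that always moves to a uniformly chosen child follows each such run with probability at least $2^{-\Gamma}$. Hence there are at most $2^\Gamma$ such runs. Different patterns give different runs, so Step 3 yields $\Pi_L(X)\le2^{\Gamma+1}$.

It remains to estimate $\Gamma$. We have $3L^2ps\le H\omega\le12(L^2ps+KLp^2)$, and so $A/(H\omega)\lesssim K\rho\Lambda p/s$. Since $K\le\Lambda$ and $\log\rho\le1+\Lambda/K$, the logarithm in $\Gamma$ is
\[
O\Big(\log\frac{p\Lambda}s+\frac\Lambda K\Big).
\]
We use this estimate for the term $L^2ps$. For the term $KLp^2$ we use that it is $O(\Lambda)$. This proves (ii).
\end{proof}

\subsection{Reading tables with linear neurons}

Put $r=s\wedge q$ and $b=\lfloor\log(2q/r)\rfloor\ge1$. Then $r2^b\le2q$ and $rb\le q$. Let $J$ be the largest power of two with $J\le q\vee(\lambda rb/w)$, and put $N=\lambda qJ$. Since $q\le J\le\lambda q$, we have $2^w\le N\le2^{2w}$. By \eqref{scale}, $rb\asymp s\log(2p/s)$, and hence
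\begin{equation}\label{Nlin}
Nw\asymp\lambda q^2w+\lambda^2qrb\asymp V_s .
\end{equation}
The next lemma runs the multi-bit extraction of \cite{BHLM} on $r$ linear neurons in parallel.

\begin{lemma}\label{lem:tablelin}
With $s$ linear neurons per layer, tables of size $N=\lambda qJ$ can be read.
\end{lemma}

\begin{proof}
If $J=q$, this is Lemma~\ref{lem:table}. Otherwise $Jw\le\lambda rb$. Split the address into $0\le j<\lambda q$ and $0\le t<J$. For each $j$, concatenate the $J$ words with addresses $(j,\cdot)$, pad the result to length $\lambda rb$, and cut it into $r$ strings of length $\lambda b$. Let $z_{j,1},\dots,z_{j,r}\in[0,1)$ be the numbers with these binary digits. Each digit position, other than the padding, belongs to a definite word $t'$ and a definite place $i\in[w]$ in that word. Neither depends on $j$.

\medskip\noindent\textbf{Step 1}: Loading.

In $\lambda$ layers, compute the indicators $\I(j=j')$ by (F2), $q$ at a time. For $k\in[r]$, one linear neuron per layer accumulates the partial sums of
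\[
y_k:=\sum_{j'}z_{j',k}\I(j=j')=z_{j,k}.
\]

\noindent\textbf{Step 2}: Extraction.

Each of the next $\lambda$ layers holds, for every $k$, the current value of $y_k$ and the neurons $\sigma_0(y_k-a2^{-b})$ with $a\in[2^b-1]$. This takes $r$ linear neurons and at most $2q$ Heaviside neurons. By (F4), the first $b$ digits of $y_k$ are affine functions of this layer. So is $2^by_k-\sum_a\sigma_0(y_k-a2^{-b})$, which carries the remaining digits and serves as $y_k$ in the following layer.

\medskip\noindent\textbf{Step 3}: Selection.

Each of these layers exposes $rb\le q$ digits. In the following layer we use (F2) to multiply each digit of word $t'$ by $\I(t=t')$. For $i\in[w]$, the sum of the products belonging to place $i$ is the $i$-th bit of the required word, and at most one of them is non-zero. By (F3), $w$ further neurons per layer accumulate these sums.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}\label{app:linrate}

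\textit{Upper bound on the error.} If $s<d$, we take $B'=\log q$, as for plain DHNs. If $s\ge d$, we forward $\bx$ in $d$ linear neurons and apply (F4) to all coordinates in parallel, with up to $\log q$ digits per step. Since $w\le\lambda\log q$, we obtain $B'=B$ digits in $O(\lambda)$ steps. The linear neurons are then free again. In both cases the bound follows from Lemma~\ref{lem:reduction}, Lemma~\ref{lem:tablelin} and \eqref{Nlin}.

\medskip\noindent\textit{Lower bound on the error.} If $s<d$, there is a direction along which all linear neurons of the first layer are constant. On a segment in this direction the first layer, and hence the network, is piecewise constant with at most $p+1$ pieces. Lemma~\ref{lem:pieces} gives $\cE\gtrsim p^{-(\beta\wedge1)}$.

Now let $s$ be arbitrary. For $f\in\Dl(L,p,s)$, the function $\sigma_0\circ f$ is a Heaviside neuron of an additional layer. A shattered set $X$ therefore satisfies
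\begin{equation}\label{shatter}
|X|\le\log\Pi_{L+1}(X).
\end{equation}
Consider the grid $X_R$ of Lemma~\ref{lem:bump}, with $R^d\le(Lp)^4$. Theorem~\ref{thm:count} applies with $Q=2R$ and $\Lambda\asymp\log(Lp)$, and it gives
\[
\log\Pi_{L+1}(X_R)\le C\kappa V_s
\]
for some $C=C(d)\ge1$. Indeed, cases (a) and (b) follow from part (i), case (c) from part (ii) with $K=\lceil\sqrt\Lambda\rceil$, and case (d) from part (ii) with $K=\lfloor\Lambda\rfloor$.

Let $R$ be the smallest integer with $R^d>C\kappa V_s$. Since $\kappa V_s\lesssim(Lp)^3$, we have $R^d\le(Lp)^4$ if $c$ is large. By \eqref{shatter}, $X_R$ is not shattered. Lemma~\ref{lem:bump} yields $\cE\gtrsim R^{-\beta}\asymp(\kappa V_s)^{-\beta/d}$.

\medskip\noindent\textit{VC dimension.} For the lower bound it suffices to treat $d=1$. In that case it follows from the upper bound on $\cE$ and Lemma~\ref{lem:bump}. If $m$ points are shattered, then \eqref{shatter} and Theorem~\ref{thm:count}(i) give
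\[
m\le O\big(V_0+L^2ps\log p\big)+a\log m\qquad\text{with }a\asymp Lp^2 .
\]
The inequality $a\log m\le m/2+a\log(2a)$ completes the proof. \qed

\section{Proofs of Section \ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
In all three cases, $\cE(\cF)^2\lesssim v_n^{-2\beta/d}=v_n/n$ and $\log n\asymp\log(Lp)$. Let $\Pi$ be the largest number of activation patterns on $2n$ points. Then $\log\Pi\lesssim v_n$. For lin-DHNs this follows from Theorem~\ref{thm:count}(i). In the other two cases, once the earlier layers are fixed, the pre-activations of a neuron are linear in its at most $p+d+1$ parameters. Lemma~\ref{lem:cited}(i) then gives $\log\Pi\lesssim Lp^2\log n$. On any $2n$ or fewer points, $\cF$ is thus a union of at most $\Pi$ linear spaces of dimension at most $p+1$. In particular, a least squares estimator exists.

Let $\|\cdot\|_n$ be the empirical $L_2$-norm, and fix $f^*\in\cF$ with $\|f^*-f_0\|_\infty\le2\cE(\cF)$. Given the design, the vector of values of $\widehat f_n-f^*$ lies in one of at most $\Pi$ subspaces of dimension at most $p+2$. Let $\xi$ be the largest Euclidean norm of the projections of $(\epsilon_i)_{i\in[n]}$ onto these subspaces. Since $\mathbb E\exp(\chi^2_k/4)=2^{k/2}$, Jensen's inequality gives $\mathbb E\xi^2\lesssim p+\log\Pi\lesssim v_n$. By the definition of $\widehat f_n$,
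\[
\|\widehat f_n-f_0\|_n^2\le\|f^*-f_0\|_n^2+2n^{-1/2}\xi\,\|\widehat f_n-f^*\|_n .
\]
It follows that $\mathbb E\|\widetilde f_n-f_0\|_n^2\le\mathbb E\|\widehat f_n-f_0\|_n^2\lesssim v_n/n$.

Let $\mathcal G$ consist of the truncated networks minus $f_0$. These functions are bounded by $2$. Let $\mathcal N(t)$ be the largest empirical $L_2$ covering number of $\mathcal G$ at radius $t$ on $2n$ points. Theorem 11.2 of \cite{GKKW} gives
\[
\mathbb P\big(\exists g\in\mathcal G:\|g\|_{L_2(P)}>2\|g\|_n+t\big)\le3\,\mathcal N\big(\sqrt2\,t/24\big)\,e^{-nt^2/1152}.
\]
By \cite[Theorems 9.4 and 9.5]{GKKW}, a linear space of dimension $k$, truncated to $[-1,1]$, has covering numbers $(2/t)^{O(k)}$ for $t\le1$. Hence $\log\mathcal N(\sqrt2\,t/24)\lesssim\log\Pi+p\log n\lesssim v_n$ for $t\ge n^{-1/2}$. Integrating the tail bound, we obtain
\[
\mathbb E\|\widetilde f_n-f_0\|_{L_2(P)}^2\lesssim v_n/n=n^{-2\beta/(2\beta+d)}.\qedhere
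\]
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}[Known results]\label{lem:cited}\leavevmode
\begin{enumerate}
\item[(i)] {\rm\cite{Warren,GJ}} Any $a$ real polynomials of degree at most $D\ge1$ in $\omega$ variables have at most $(8eD(1+a/\omega))^\omega$ sign vectors in $\{-1,0,1\}^a$.
\item[(ii)] {\rm\cite{Milnor}} The common zero set in $\R^W$ of polynomials of degree at most $D\ge1$ has at most $(2D)^W$ connected components.
\item[(iii)] {\rm\cite{KT}} For $0<\varepsilon\le M$, the ball $\cH(M)$ contains a sup-norm $\varepsilon$-net of cardinality $2^{O((M/\varepsilon)^{d/\beta})}$.
\item[(iv)] {\rm\cite[Theorems 3 and 6]{KCLS}} Let $0\le s\le p$ and $p\ge d\vee2$. Then $\VC(\Ds(L,p,s))\le30Lp^2\log(Lp)$. On any segment, each function of this class is piecewise constant with at most $(p+1)(s+1)^{L-1}$ pieces.
\end{enumerate}
\end{lemma}

The next lemma is the standard bump construction; see \cite{Yar} and \cite[Proposition 7]{KCLS}. We state it so that the shattered set is explicit.

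\begin{lemma}\label{lem:bump}
Let $X_R$ be the set of centres of the $R^d$ congruent subcubes of $[0,1]^d$. If $\cF$ does not shatter $X_R$, then $\cE(\cF)\gtrsim R^{-\beta}$. In particular, $\cE(\cF)\gtrsim\VC(\cF)^{-\beta/d}$ whenever $\VC(\cF)\ge1$.
\end{lemma}

\begin{proof}
Take a smooth function $\phi$ supported in $[-1/3,1/3]^d$ with $\phi(\mathbf 0)=1$. For a small $c_0=c_0(d,\beta)>0$, all functions $c_0R^{-\beta}\sum_{\bz\in X_R}\pm\phi(R(\bx-\bz))$ lie in $\cH(1)$. If $\cE(\cF)<c_0R^{-\beta}$, their approximants realize all sign vectors on $X_R$. For the last claim, take $R=\lfloor\VC(\cF)^{1/d}\rfloor+1$.
\end{proof}

\begin{lemma}\label{lem:pieces}
Let $\bx_0$ be the centre of $[0,1]^d$. Suppose that every $f\in\cF$ is piecewise constant with at most $k$ pieces on some segment of Euclidean length $1/2$ that starts at $\bx_0$. The segment may depend on $f$. Then $\cE(\cF)\gtrsim k^{-(\beta\wedge1)}$.
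\end{lemma}

\begin{proof}
Both targets below lie in $\cH(1)$ if $c_0=c_0(d,\beta)>0$ is small. For $\beta>1$, let $f_0(\bx)=c_0\|\bx-\bx_0\|_2^2$. On the segment, $f_0$ takes every value in $[0,c_0/4]$, while $f$ takes at most $k$ values. The error is therefore at least $c_0/(8k)$.

For $\beta\le1$, let $f_0(\bx)=c_0k^{-\beta}\operatorname{dist}(2k\|\bx-\bx_0\|_2,\Z)$. Some piece of $f$ has length at least $1/(2k)$. On this piece $f_0$ has oscillation $c_0k^{-\beta}/2$, so the error is at least $c_0k^{-\beta}/4$.
\end{proof}

\end{document}
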